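# STABLE AND CONSISTENT CHOICE OF EFFICIENT POINTS IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let a real Banach space be ordered by a nontrivial closed pointed convex cone. We prove that one efficient point can be chosen from every nonempty closed bounded convex set, continuously in the Hausdorff metric and independently of irrelevant alternatives, if and only if the cone has a bounded base. The choice can then be made stable under slice convergence, which is Mosco convergence in reflexive spaces. It can be made free of preference cycles if and only if the space is also reflexive. Thus in $L^1[0,1]$ with its natural order such choices exist, but none is given by the unique minimizers of a fixed scalar function. The construction rests on a monotone substitute for the duality mapping which sends the dual of any Banach space into the space itself.

**Key Words : Efficient Point; Mosco Convergence; Slice Convergence; Bishop–Phelps Cone; Independence of Irrelevant Alternatives; Monotone Operator**

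## 1. INTRODUCTION

A basic question of vector optimization is whether the solutions of approximate problems converge to a solution of the original problem. Attouch and Riahi [1] and Huang [11] gave conditions under which every efficient point of the limit problem is a limit of suitably chosen efficient points of the approximations. The Mosco convergence theorems of [11] assume reflexive spaces, an ordering cone contained in a Bishop–Phelps cone, and a compactness condition on the approximate efficient sets. For later work, see [2, 14].

Such results do not say which efficient points to choose when the limit is unknown. We ask for a rule that selects an efficient point from the data of each convex problem and is stable under perturbation. We also ask that discarding alternatives which were not chosen should leave the choice unchanged. This is Nash's independence of irrelevant alternatives [15], called consistency below.

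The usual way to obtain such a rule is to minimize a fixed strictly convex function. In reflexive spaces this works, by the arguments that prove Mosco stability of metric projections [21]. In nonreflexive spaces the minimum need not be attained. The parametric variational principles of Georgiev [7], Deville and Procházka [5] and Veselý [22] give continuously varying minimizers without reflexivity. However, their perturbations change with the parameter, so they do not give consistency.

We settle the question in every Banach space. An efficient, stable and consistent rule exists exactly under the cone hypothesis of [1, 11], with no reflexivity, separability or compactness assumption. Reflexivity is exactly what is needed, in addition, for such a rule to be free of cycles. Peters and Wakker [16] showed that efficient, continuous and consistent bargaining solutions *may* have cycles in dimensions above two. In a nonreflexive space our rules *must* have them, so a construction other than scalarization is required.

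We well-order a family of affine functions on the dual space and weight each one by the amount by which it exceeds all its predecessors. The weighted sum of their gradients is a monotone operator with values in the original space. The inequality behind this is a transfinite form of the classical estimate for Skorokhod's reflection problem (see Tanaka [19]). Triangular operators were also used by Gossez [9] to build counterexamples in nonreflexive spaces. To our knowledge, their use as a replacement for reflexivity in arbitrary Banach spaces is new. It also extends the Minty–Rockafellar surjectivity theorem [17] to all Banach spaces, for maximal monotone operators of type (NI).

Section 2 contains the definitions, Section 3 the results and their proofs, and Section 4 the conclusions.

## 2. CONCEPTS AND NOTATIONS

Let $X$ and $Y$ be real Banach spaces and $B$ the closed unit ball of $Y$. Let $C\ne\{0\}$ be a closed pointed convex cone in $Y$, and $C^*\subset Y^*$ its positive polar cone. As in [11], the set of efficient points of $D\subset Y$ is

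$$ext_{-C}D=\{y\in D:(y-C)\cap D=\{y\}\}.$$

Put

$$S_C=\{c\in C:\|c\|=1\},\qquad m(g)=\inf_{S_C}g,\qquad U=\{g\in Y^*:m(g)>0\}.$$

The cone hypothesis of [11] is

$$l(c)\ge\delta\|c\|\quad\forall c\in C,\ \text{ for some } l\in Y^*,\ \delta>0. \tag{BP}$$

It says that $U\neq\emptyset$, or equivalently that $C$ has a bounded base.

Let $\mathcal K$ be the family of nonempty closed bounded convex subsets of $Y$, with the Hausdorff metric. Let $\mathcal D$ be the family of nonempty closed convex sets on which some $g\in U$ is bounded below. Under (BP) we have $\mathcal K\subset\mathcal D$. We write $Pos(D)$ for the set of points that minimize some $g\in U$ on $D$. These properly efficient points belong to $ext_{-C}D$.

*Definition* 2.1 — A *rule* on a family of sets is a map $s$ with $s(D)\in D$. It is *efficient* if $s(D)\in ext_{-C}D$ for all $D$. It is *consistent* if, for members $D,D'$ of the family,

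$$s(D)\in D'\subset D\ \Longrightarrow\ s(D')=s(D).$$

*Definition* 2.2 — Given a rule $s$, write $x\succ y$ if $x\ne y$ and there is a set $D$ with $x=s(D)$ and $y\in D$. The rule is *acyclic* if there is no finite chain $x_1\succ x_2\succ\dots\succ x_n\succ x_1$.

If $s(D)$ is always the unique minimizer on $D$ of one fixed function, then $s$ is consistent and acyclic.

*Definition* 2.3 — Nonempty closed convex sets $D_n$ *slice converge* to a nonempty closed convex set $D$ if

(a) every $y\in D$ is the norm limit of a sequence $y_n\in D_n$; and

(b) $\liminf_k g(z_k)\ge\inf_D g$ for every $g\in Y^*$ and every bounded sequence $z_k\in D_{n_k}$, $n_1<n_2<\cdots$.

By the separation theorem, this is equivalent to the usual definition [3]. Only the form above will be used. Hausdorff convergence implies slice convergence, and an increasing sequence slice converges to the closure of its union.

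Mosco convergence requires (a), together with the condition that weak limits of sequences $z_k\in D_{n_k}$ lie in $D$. In reflexive spaces it coincides with slice convergence.

*Definition* 2.4 — Let $I$ be a well-ordered set and let

$$a_i(g)=g(p_i)-b_i\qquad(i\in I,\ g\in Y^*),$$

where $p_i\in Y$ and $b_i\in\mathbb R$. Put $h=\sup_i a_i$ and $\Omega=\{g:h(g)<\infty\}$. The family $(a_i)$ is *admissible* if

(A1) $h(g)\ge\|g\|$ for all $g$, the set $\Omega$ is nonempty and norm open, and $h$ is norm continuous on $\Omega$;

(A2) for every $R>0$ there is $K_R$ such that $h(g)\le R$ and $a_i(g)>0$ imply $\|p_i\|\le K_R$.

For an admissible family and $g\in\Omega$, define

$$M_i^-(g)=\sup\big(\{0\}\cup\{a_j(g):j<i\}\big),\qquad M_i(g)=\max\{M_i^-(g),a_i(g)\},$$

$$w_i(g)=M_i(g)-M_i^-(g),\qquad Tg=\sum_{i\in I}w_i(g)\,p_i. \tag{1}$$

The convergence of this series is proved in Lemma 3.1.

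## 3. STABILITY OF THE CHOICE OF AN EFFICIENT POINT

We begin with the three main theorems. Two applications follow their proofs.

***Theorem*** 3.1 — *In every Banach space $Y$, an efficient, consistent and Hausdorff continuous rule on $\mathcal K$ exists if and only if $C$ satisfies (BP).*

***Theorem*** 3.2 — *Assume (BP). There is a rule $s$ on $\mathcal D$ such that*

*(a) $s(D)\in Pos(D)\subset ext_{-C}D$ for all $D\in\mathcal D$;*

*(b) $s$ is consistent;*

*(c) if $D_n,D\in\mathcal D$ and $D_n$ slice converges to $D$, then $\|s(D_n)-s(D)\|\to0$; and*

*(d) $Pos(D)=\{y+s(D-y):y\in Y\}$ for all $D\in\mathcal D$.*

***Theorem*** 3.3 — *An efficient, consistent, Hausdorff continuous and acyclic rule on $\mathcal K$ exists if and only if $C$ satisfies (BP) and $Y$ is reflexive.*

*Remark* 3.1 : (*i*) The natural cones of $\ell^1$ and $L^1[0,1]$ satisfy (BP). In these spaces rules as in Theorem 3.1 exist, and all of them have cycles. The natural cones of $\ell^p$ and $L^p[0,1]$, $1<p\le\infty$, fail (BP), so they admit no such rule.

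(*ii*) For each reference point $y$, the rule $D\mapsto y+s(D-y)$ also satisfies (a)–(c). By (d), every point of $Pos(D)$ is selected by one of these rules.

(*iii*) Mosco convergence cannot replace slice convergence in general. In $\ell^1$ the segments $[0,-e_n]$ Mosco converge to $\{0\}$, but their only efficient points are the vectors $-e_n$.

(*iv*) Convexity cannot be dropped when $\dim Y\ge2$. There is no continuous choice from the pairs $\{v,-v\}$ as $v$ runs around a circle centred at the origin.

The proofs use three lemmas. In the first two, an admissible family is fixed and we write

$$\Delta(g,k)=(g-k)(Tg-Tk)\qquad(g,k\in\Omega).$$

*Lemma* 3.1 — The series (1) converges absolutely in $Y$, and $T$ is bounded on each set $\{h\le R\}$. Moreover:

(i) For $g,k\in\Omega$,

$$\Delta(g,k)\ge\tfrac12\big(h(g)-h(k)\big)^2+\tfrac12\sum_i\big(w_i(g)-w_i(k)\big)^2. \tag{2}$$

(ii) If $g\in\Omega$ and a net $(g_\alpha)$ in $\Omega$ satisfies $\Delta(g_\alpha,g)\to0$, then $\|Tg_\alpha-Tg\|\to0$.

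(iii) $T$ is norm continuous.

PROOF : The weights are nonnegative, and $M_i^-=\sup_{j<i}M_j$, where the empty supremum is $0$. Transfinite induction therefore gives

$$\sum_{j\le i}w_j(g)=M_i(g),\qquad \sum_{i\in I}w_i(g)=h(g). \tag{3}$$

If $w_i(g)>0$, then $a_i(g)=M_i(g)>0$. By (A2), $\sum_iw_i(g)\|p_i\|\le RK_R$ whenever $h(g)\le R$. This proves the first assertion.

(i) We have $a_i(k)\le M_i(k)$ for all $i$, and $a_i(g)=M_i(g)$ when $w_i(g)>0$. Hence

$$w_i(g)\big(a_i(g)-a_i(k)\big)\ge w_i(g)\big(M_i(g)-M_i(k)\big).$$

Add the same inequality with $g$ and $k$ interchanged, and put $d_i=w_i(g)-w_i(k)$. Since $(g-k)(p_i)=a_i(g)-a_i(k)$, we obtain from (3)

$$\Delta(g,k)=\sum_id_i\big(a_i(g)-a_i(k)\big)\ge\sum_id_i\sum_{j\le i}d_j=\tfrac12\Big(\sum_id_i\Big)^2+\tfrac12\sum_id_i^2.$$

The last rearrangement is valid because $\sum_i|d_i|<\infty$. By (3), this is (2).

(ii) By (2), $h(g_\alpha)\to h(g)$ and $w_i(g_\alpha)\to w_i(g)$ for each $i$. Also,

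$$\sum_i|w_i(g_\alpha)-w_i(g)|=h(g_\alpha)-h(g)+2\sum_i\big(w_i(g)-w_i(g_\alpha)\big)^+.$$

The terms of the last sum tend to zero and are bounded by the summable family $w_i(g)$. Splitting off finitely many terms shows that the sum tends to zero. Eventually $h(g_\alpha)\le R:=h(g)+1$, and then

$$\|Tg_\alpha-Tg\|\le K_R\sum_i|w_i(g_\alpha)-w_i(g)|\to0.$$

(iii) By (A1), $T$ is locally bounded. Thus $\|g_n-g\|\to0$ implies $\Delta(g_n,g)\to0$, and (ii) applies. ∎

*Lemma* 3.2 — Let $D\subset Y$ be nonempty, closed and convex, and let some $g_0\in\Omega$ be bounded below on $D$. There is exactly one point $x=s(D)$ such that

$$x\in D,\qquad x=Tg,\qquad g(x)=\inf_Dg\qquad\text{for some }g\in\Omega. \tag{4}$$

On the family of all such sets, the rule $s$ is consistent, and $s(D_n)\to s(D)$ in norm whenever $D_n$ slice converges to $D$.

PROOF : *Existence.* We follow Minty's method and use Fan's lemma [6]: if compact sets $G(k)$ are indexed by points $k$ of a Hausdorff topological vector space, and $\operatorname{conv}\{k_1,\dots,k_n\}\subset\bigcup_jG(k_j)$ for every finite set of indices, then $\bigcap_kG(k)\neq\emptyset$.

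The function $\varphi(g)=\inf_Dg$ is concave and weak* upper semicontinuous. For $R>h(g_0)$, the set $L=\{h\le R\}$ is convex and weak* compact. For $k\in L$ with $\varphi(k)>-\infty$, put

$$G(k)=\{g\in L:\varphi(g)-\varphi(k)\ge(g-k)(Tk)\}.$$

This set is weak* compact because $Tk$ belongs to $Y$.

Suppose that a convex combination $g=\sum t_jk_j$ lies in none of the $G(k_j)$. By (2),

$$\varphi(g)-\varphi(k_j)<(g-k_j)(Tk_j)\le(g-k_j)(Tg).$$

Averaging gives $\varphi(g)<\sum t_j\varphi(k_j)$, contrary to concavity. Hence some $g$ belongs to all the $G(k)$. In particular, $\varphi(g)$ is finite.

Let $k\in L$ with $\varphi(k)$ finite, and put $k_t=g+t(k-g)$ for $0<t<1$. Concavity and $g\in G(k_t)$ give $\varphi(k)-\varphi(g)\le(k-g)(Tk_t)$. Letting $t\to0$, we get

$$\varphi(k)-\varphi(g)\le(k-g)(Tg)\qquad\forall k\in L. \tag{5}$$

Fix $y_0\in D$. From (2) and (5) with $k=g_0$,

$$\tfrac12\big(h(g)-h(g_0)\big)^2\le g(y_0)-\varphi(g_0)-(g-g_0)(Tg_0)\le\kappa\,(1+h(g)),$$

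where $\kappa$ does not depend on $R$. So $h(g)<R$ if $R$ was chosen large enough. Then $g$ is a norm interior point of $L$, and concavity extends (5) to all $k\in Y^*$.

Taking $k=0$ and $k=2g$ gives $\varphi(g)=g(Tg)$. Consequently $\inf_Dk\le k(Tg)$ for every $k\in Y^*$. The separation theorem gives $Tg\in D$, which proves (4).

*Uniqueness and consistency.* If $(x,g)$ and $(x',g')$ satisfy (4), then $\Delta(g,g')=g(x-x')+g'(x'-x)\le0$. By (2), $g$ and $g'$ have the same weights, so $x=x'$. If $x\in D'\subset D$, the pair $(x,g)$ also satisfies (4) for $D'$. This proves consistency.

*Stability.* Let $(x_n,g_n)$ and $(x,g)$ satisfy (4) for $D_n$ and $D$, and put $\Delta_n=\Delta(g_n,g)$. Choose $y_n\in D_n$ with $y_n\to x$. The points

$$z_n=y_n+\frac{x_n-y_n}{1+\|x_n-y_n\|}\in D_n$$

are bounded, so $\liminf g(z_n-y_n)\ge0$ by Definition 2.3(b). Thus

$$g(x_n-y_n)\ge-o(1)(1+\|x_n\|),\qquad\text{while}\qquad g_n(x_n-y_n)\le0.$$

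It follows that

$$\Delta_n=(g_n-g)(x_n-y_n)+(g_n-g)(y_n-x)\le o(1)\big(1+\|x_n\|+\|g_n\|\big). \tag{6}$$

By (A1) and (2), $\|g_n\|\le h(g)+\sqrt{2\Delta_n}$. To estimate $x_n$, choose $r>0$ such that $T$ is defined and bounded on the closed ball of radius $r$ about $g$. For $\|u\|\le r$, the inequality $\Delta(g_n,g+u)\ge0$ reads

$$u(x_n)\le\Delta_n+(g_n-g)\big(x-T(g+u)\big)+u\big(T(g+u)\big).$$

Taking the supremum over $u$, we find $\|x_n\|+\|g_n\|\le\kappa'(1+\Delta_n)$ with $\kappa'$ independent of $n$. Now (6) gives $\Delta_n\le o(1)(1+\Delta_n)$, so $\Delta_n\to0$. By Lemma 3.1(ii), $x_n\to x$. ∎

The next lemma describes an arbitrary rule by its cones of improving directions. It is in the spirit of demand theory without transitivity [12].

*Lemma* 3.3 — Let $s$ be an efficient, consistent and Hausdorff continuous rule on $\mathcal K$. Put

$$\Gamma(x)=\{v\in Y:s([x,x+v])\ne x\},\qquad N(x)=\{g\in Y^*:\|g\|=1,\ g<0\text{ on }\Gamma(x)\}.$$

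(i) The set $\{(x,v):v\in\Gamma(x)\}$ is open, and $-C\setminus\{0\}\subset\Gamma(x)$.

(ii) $N(x)$ is nonempty, and its members are strictly positive on $C\setminus\{0\}$.

(iii) For $x\in D\in\mathcal K$, we have $x=s(D)$ if and only if $x$ minimizes some $g\in N(x)$ on $D$.

PROOF : Assertion (i) follows from continuity and efficiency. Next, for $x\in D\in\mathcal K$,

$$x=s(D)\iff(D-x)\cap\Gamma(x)=\emptyset. \tag{7}$$

The forward implication is consistency. For the converse, let $z=s(D)$. Consistency gives $s([x,z])=z$, while $z-x\notin\Gamma(x)$ gives $s([x,z])=x$.

We now show that $\Gamma(x)$ is a convex cone not containing $0$.

*Step 1: $\Gamma(x)$ is invariant under positive scaling.* Fix $v\neq0$. The set of $t>0$ with $s([x,x+tv])=x$ is closed in $(0,\infty)$. Suppose it contains $t_0$. For $t$ near $t_0$, the point $s([x,x+tv])$ lies in $J=[x,x+t_0v/2]$. By consistency it equals $s(J)=x$. The set is therefore also open, so it is empty or all of $(0,\infty)$.

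*Step 2: no nonempty finite sum of elements of $\Gamma(x)$ is zero.* Suppose $v_1+\dots+v_n=0$ with $v_j\in\Gamma(x)$. Give the span of the $v_j$ an inner product, with closed unit ball $Q$. The continuous map

$$q\mapsto s(x-q+Q)-x+q$$

sends $Q$ into itself. By Brouwer's theorem, $s(x-q+Q)=x$ for some $q\in Q$.

If $q\ne0$, then $\langle q,v_j\rangle<0$ for some $j$, since the $v_j$ sum to zero and their span contains $q$. If $q=0$, take any $j$. In both cases $tv_j\in Q-q$ for small $t>0$. This contradicts (7) and Step 1.

*Step 3: $\Gamma(x)$ is closed under addition.* Suppose $v_1,v_2\in\Gamma(x)$ and $v=v_1+v_2\notin\Gamma(x)$. By Step 2, $v\neq0$. For small $t>0$, the point $z=x+tv$ satisfies $v_1,v_2\in\Gamma(z)$ by (i). By Step 1, $s([x,z])=x\neq z$, and so $-v\in\Gamma(z)$. This contradicts Step 2 at $z$.

Thus $\Gamma(x)$ is a nonempty open convex cone. If $x=s(D)$, separating $\Gamma(x)$ from $D-x$ gives $g\in N(x)$ with $g\ge0$ on $D-x$. The converse in (iii) follows from (7). Taking $D=\{x\}$ shows that $N(x)\ne\emptyset$, and strict positivity follows from (i). ∎

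PROOF OF THEOREM 3.2 : Well-order $I=B\times S_C\times[0,\infty)$ and set

$$a_{(y,c,t)}(g)=g(y-t^2c)+2t.$$

Maximizing over the three indices gives

$$h(g)=\|g\|+\frac1{m(g)}\quad\text{if }g\in U,\qquad h(g)=+\infty\quad\text{otherwise}.$$

Since $m$ is Lipschitz, (A1) holds with $\Omega=U$. If $h(g)\le R$ and $a_{(y,c,t)}(g)>0$, then $t^2/R<R+2t$. Hence $t<3R$ and $\|y-t^2c\|\le1+9R^2$, which is (A2).

Lemma 3.2 now gives (a), (b) and (c). By (a), every point $y+s(D-y)$ lies in $Pos(D)$. Conversely, let $x$ minimize $g\in U$ on $D$, and put $y=x-Tg$. Then $(Tg,g)$ satisfies (4) for $D-y$, so $x=y+s(D-y)$. This proves (d). ∎

*Remark* 3.2 : If $Y$ is separable, a dense sequence of indices gives the same function $h$. Then (1) is an ordinary series, and no transfinite ordering is needed.

PROOF OF THEOREM 3.1 : Sufficiency follows from Theorem 3.2. For necessity, let $s$ be such a rule and suppose that (BP) fails.

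Then $m(\lambda)=0$ for every $\lambda\in C^*$. Since $C^*$ is closed under addition, the sets $\{c\in S_C:\lambda(c)<1\}$, $\lambda\in C^*$, form a filter base. Let $\mathcal U$ be an ultrafilter containing them. Along $\mathcal U$ we have $\lambda(c)\to0$ for every $\lambda\in C^*$.

For $c\in S_C$ choose $g_c\in N(-c)\subset C^*$, and let $g\in C^*$ be the weak* limit of $g_c$ along $\mathcal U$. Choose $e\in Y$ with $g(e)=1$ if $g\neq0$, and put $e=0$ otherwise. The vectors $z_c=-c+g(c)e$ satisfy $g(z_c)=0$.

We can therefore choose $c_n\in S_C$ inductively so that, with $g_n=g_{c_n}$ and $z_n=z_{c_n}$,

$$g(c_n)\le\frac1n,\qquad g_j(c_n)\le\frac1n,\qquad |g_n(z_j)|\le\frac1n\qquad(j<n).$$

Indeed, each of these finitely many conditions on $c_n$ defines a member of $\mathcal U$. Put $\eta_n=(1+\|e\|)/n$. Then $\|z_n+c_n\|\le\eta_n$, and

$$g_n(z_j)\ge g_n(-c_n)-\eta_n\qquad\text{for all }j,n. \tag{8}$$

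For $j=n$ this follows from the norm estimate. For $j\neq n$ the chosen inequalities give $g_n(z_j)\ge-\eta_n$, and $g_n(-c_n)\le0$.

Let $D=\overline{\operatorname{conv}}\{z_j:j\ge1\}\in\mathcal K$. Choose $u_n$ with $\|u_n\|\le2\eta_n$ and $g_n(u_n)\ge\eta_n$, and put

$$D_n=\overline{\operatorname{conv}}\big(\{-c_n\}\cup(D+u_n)\big).$$

The Hausdorff distance from $D_n$ to $D$ is at most $2\eta_n$. By (8), $-c_n$ minimizes $g_n$ on $D_n$, so $s(D_n)=-c_n$ by Lemma 3.3(iii). Continuity of $s$ shows that $c_n$ converges in norm to some $c\in S_C$. But then $g_1(c)=\lim g_1(c_n)=0$, contrary to Lemma 3.3(ii). ∎

PROOF OF THEOREM 3.3 : *Sufficiency.* This is the usual scalarization argument. A reflexive space has an equivalent locally uniformly convex norm $|\cdot|$ by [20]. Choose $\gamma>0$ with $l(c)>\gamma|c|$ on $C\setminus\{0\}$, and put

$$\psi(y)=l(y)+\gamma\sqrt{1+|y|^2}.$$

This function is Lipschitz, strictly convex and strictly increasing for the order. It has a unique minimizer $s(D)$ on each $D\in\mathcal K$, and the rule $s$ is efficient, consistent and acyclic.

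Every minimizing sequence $y_n\in D$ converges weakly to $s(D)$. Hence $|y_n|\to|s(D)|$, and the convergence is in norm. If $D_n\to D$ in $\mathcal K$, then $s(D_n)$ is within $o(1)$ of a minimizing sequence in $D$. So $s$ is continuous.

*Necessity.* Theorem 3.1 gives (BP), and it remains to prove reflexivity. Fix $y_0\in Y$. Let $W$ consist of $y_0$ and all points reached by a finite chain $y_0\succ\dots\succ z$, and put $V=Y\setminus W$.

If $z\in W$ and $g\in N(z)$, Lemma 3.3(iii) applied to segments shows that $\{y:g(y)\ge g(z)\}\subset W$. Thus $W$ is a union of half-spaces, and $V$ is convex. Also, $s(D)\in W$ implies $D\subset W$. Therefore

$$D\in\mathcal K,\quad D\cap V\ne\emptyset\ \Longrightarrow\ s(D)\in V. \tag{9}$$

We claim that $V$ has an interior point. Fix $c\in S_C$. By Lemma 3.3(i), there are $t,r>0$ such that $v\in\Gamma(y_0+tv)$ whenever $\|v+c\|<r$. For $x=y_0+tv$ and $g\in N(x)$ we have $g(y_0-x)>0$, so $x\succ y_0$. Acyclicity gives $x\in V$, which proves the claim.

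After translating the rule we may assume $0\in\operatorname{int}V$. Fix $R>\|y_0\|$ and put

$$Q=V\cap RB,\qquad\sigma(f)=\sup_Qf,\qquad O=\{f\in Y^*:\sigma(f)<R\|f\|\}.$$

The function $\sigma$ is Lipschitz, so $O$ is open. The sets

$$D(f,t)=\{y\in RB:f(y)\ge t\},\qquad t<R\|f\|,$$

depend continuously on $(f,t)$ in $\mathcal K$. Indeed, a small violation of the inequality is repaired by mixing with a small weight of a fixed point of $RB$ at which the inequality is strict. Hence

$$x(f)=s\big(D(f,\sigma(f))\big)$$

is continuous on $O$. For $t<\sigma(f)$, (9) gives $s(D(f,t))\in Q$. Letting $t\uparrow\sigma(f)$, we obtain

$$x(f)\in\overline Q,\qquad f(x(f))=\sigma(f)\qquad(f\in O). \tag{10}$$

The polar $Q^\circ=\{f:\sigma(f)\le1\}$ is closed, bounded and convex. For $\xi\in Y^{**}$ put $\mu(\xi)=\sup_{Q^\circ}\xi$. Since $y_0\notin Q$, we have $\mu(y_0)\ge1$. So the open cone

$$Z=\{\xi\in Y^{**}:\|\xi\|<R\mu(\xi)\}$$

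contains $y_0$. By the Bishop–Phelps theorem [4], the functionals attaining their supremum on $Q^\circ$ are norm dense in $Y^{**}$.

Take such a functional $\xi\in Z$, scaled so that $\mu(\xi)=1=\xi(f)$ with $f\in Q^\circ$. Then $\xi\le\sigma$ on $Y^*$, and $\sigma(f)=\xi(f)<R\|f\|$. Thus $f\in O$. For $k\in Y^*$ and small $t>0$, (10) gives

$$\xi(f)+t\xi(k)\le\sigma(f+tk)\le\sigma(f)+t\,k\big(x(f+tk)\big).$$

Dividing by $t$ after cancellation and letting $t\to0$, we get $\xi(k)\le k(x(f))$ for all $k$. Hence $\xi=x(f)\in Y$.

The closed subspace $Y$ thus contains a dense subset of the nonempty open set $Z$. Therefore $Y=Y^{**}$. ∎

We turn to set-valued problems. A pair $(E,F)$, with $\emptyset\neq E\subset X$ and $F:E\to2^Y$ nonempty-valued, is called a *convex problem* if

$$epi(F)=\{(x,y):x\in E,\ y\in F(x)+C\}$$

is closed and convex. Vector-valued problems are the case of singleton values.

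***Theorem*** 3.4 — *Assume (BP), and consider the convex problems for which $l$ is bounded below on $F(E)$.*

*(a) Fix $\varepsilon>0$ and $e\in S_C$. To each such problem one can assign $\bar x\in E$ and $\bar y\in F(\bar x)$ with the Ekeland property*

$$x\in E,\quad y\in F(x),\quad \bar y-y-\varepsilon\|x-\bar x\|e\in C\ \Longrightarrow\ (x,y)=(\bar x,\bar y).$$

*The assigned pairs converge in norm whenever the epigraphs slice converge within this class. The pair is unchanged on passing to a problem whose epigraph is smaller and still contains it.*

*(b) Let $X,Y$ be reflexive. Let $(E_n,F_n)$ and $(E,F)$ be such problems, with all $E_n$ and $E$ in one bounded set, and let $epi(F_n)$ Mosco converge to $epi(F)$. Then the rule of Theorem 3.2 satisfies*

$$ext_{-C}F_n(E_n)\ni s\big(F_n(E_n)+C\big)\longrightarrow s\big(F(E)+C\big)\in ext_{-C}F(E)$$

*in norm.*

PROOF : (a) As in [1], we regard Ekeland points as efficient points of an epigraph. Consider the nontrivial closed convex cone

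$$\widetilde C=\{(u,v)\in X\times Y:v-\varepsilon\|u\|e\in C\}.$$

On it, $l(v)\ge\delta\|v\|$ and $l(v)\ge\varepsilon\delta\|u\|$. So $\widetilde C$ is pointed and satisfies (BP) with the functional $(0,l)$, which is bounded below on $epi(F)$.

Apply Theorem 3.2 in $X\times Y$, and let $(\bar x,\bar y)$ be the point chosen from $epi(F)$. Since $\{0\}\times C\subset\widetilde C$, efficiency gives $\bar y\in F(\bar x)$. The remaining assertions are the efficiency, stability and consistency of the rule.

(b) The set $F(E)+C$ is the projection of $epi(F)$, so it is convex. Let $(x_k,y_k)\in epi(F)$ and $y_k\to y$. A subsequence of $x_k$ converges weakly, and $epi(F)$ is weakly closed, so $y\in F(E)+C$. Hence $F(E)+C\in\mathcal D$, and likewise $F_n(E_n)+C\in\mathcal D$.

The same extraction, applied to $(x_k,y_k)\in epi(F_{n_k})$ with $y_k$ weakly convergent, gives the upper half of the Mosco convergence of these projections. The lower half follows by projecting convergent sequences (compare [11, Lemma 3.8]). Now apply Theorem 3.2 and the identity $ext_{-C}(A+C)=ext_{-C}A$. ∎

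Our last result isolates the sense in which (1) replaces the duality mapping. A maximal monotone set $A\subset Y\times Y^*$ is *of type (NI)* if

$$\inf_{(x,v)\in A}\langle x-\xi,\,v-u\rangle\le0\qquad\forall(\xi,u)\in Y^{**}\times Y^*.$$

This class contains the subdifferentials of all proper lower semicontinuous convex functions, and all maximal monotone operators on reflexive spaces [18]. The nonreflexive surjectivity theorems of [8, 13] use approximate duality mappings. By James's theorem [10], the exact duality mapping of $Y^*$ cannot take its values in $Y$ unless $Y$ is reflexive.

***Theorem*** 3.5 — *Every Banach space $Y$ admits a norm continuous monotone map $T:Y^*\to Y$, with $\|Tg\|\le\|g\|$ and $g(Tg)\ge\frac12\|g\|^2$, having the following property. If $A$ is maximal monotone of type (NI), then every $y\in Y$ can be written as*

$$y=x+Tu,\qquad(x,u)\in A,$$

*and the point $x$ is unique.*

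PROOF : Well-order $B$ and take $a_p(g)=g(p)$, $p\in B$. This family is admissible with $h=\|\cdot\|$. Since $T0=0$, Lemma 3.1 and (3) give continuity, monotonicity and the two estimates. Translating $A$, we may assume $y=0$.

We use the finite-dimensional argument of Debrunner and Flor. Let $\alpha=\{(x_j,v_j)\}$ be a finite subset of $A$. For a convex combination $u=\sum t_jv_j$,

$$\sum_jt_j(u-v_j)(Tu+x_j)=-\tfrac12\sum_{i,j}t_it_j(v_i-v_j)(x_i-x_j)\le0.$$

So $(u-v_j)(Tu+x_j)\le0$ for some $j$ with $t_j>0$. Fan's lemma on the simplex of coefficients gives $u_\alpha$ such that

$$(u_\alpha-v)(Tu_\alpha+x)\le0\qquad\forall(x,v)\in\alpha. \tag{11}$$

Direct by inclusion the sets $\alpha$ containing one fixed pair. By (11) for that pair and the estimates on $T$, the nets $u_\alpha$ and $Tu_\alpha$ are bounded. Along a subnet, $u_\alpha\to u$ weak* in $Y^*$, $Tu_\alpha\to\xi$ weak* in $Y^{**}$, and $u_\alpha(Tu_\alpha)\to\beta$. Then (11) yields

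$$0\le\lim\Delta(u_\alpha,u)=\beta-\xi(u)\le\langle x+\xi,\,v-u\rangle\qquad\forall(x,v)\in A. \tag{12}$$

Property (NI) at $(-\xi,u)$ forces $\Delta(u_\alpha,u)\to0$. By Lemma 3.1(ii), $\xi=Tu$. Now (12) and maximality give $(-Tu,u)\in A$.

Finally, suppose $x+Tu=x'+Tu'$ with $(x,u),(x',u')\in A$. Then $\Delta(u,u')=-(u-u')(x-x')\le0$. By (2), $Tu=Tu'$, so $x=x'$. ∎

## 4. CONCLUSIONS

For convex problems, the two structural hypotheses of the Mosco stability theorems in [11] have separate and exact meanings. The Bishop–Phelps condition is equivalent to the existence of an efficient, consistent and Hausdorff continuous rule. Given that condition, reflexivity is equivalent to the existence of such a rule without cycles. The rule constructed here is stable under slice convergence in every Banach space, needs no compactness of the efficient sets, and reaches every point of $Pos(D)$ as its reference point varies.
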